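\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bW}{\mathbf W}\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\mathbf a}\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}\newcommand{\bq}{\mathbf q}\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\bzero}{\mathbf 0}
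\newcommand{\bSigma}{\boldsymbol\Sigma}\newcommand{\bve}{\boldsymbol\varepsilon}
\newcommand{\bbeta}{\boldsymbol\beta}\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\cV}{\mathcal V}\newcommand{\cU}{\mathcal U}\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}\newcommand{\pen}{\mathcal P}\newcommand{\E}{\mathrm E}

\title{\bf A Short Proof of the Oracle Property for Regularized
Loading Matrices in Time Series Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse loadings make factor models for high-dimensional time series easier to
interpret. Liu and Wang (2025) estimate the sparsest basis of the loading space
column by column with a concave penalty, and their main theorem gives a
convergence rate and exact support recovery. We give a short proof of both
conclusions, with the same rates in the sparse and dense regimes. An identity
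for projections replaces two-to-infinity perturbation theory, and a single
Lagrangian matrix yields the rate and local optimality for every column. Bounded
coherence, distinct eigenvalues and distinct sparsity levels are not needed.
Read literally, the printed theorem is false. We prove it for the local
minimizer treated in the original proof, with four conditions stated more
strictly than in print, and we show by examples that none of these corrections
can be omitted.
\end{abstract}

\noindent{\it Keywords:} Factor models; minimax concave penalty; oracle property;
sparsity.

\section{Introduction}

A large panel of time series can often be described by a few latent factors.
When the noise has no serial dependence, the loading space can be estimated from
autocovariance matrices \citep{lam2011}. The factors themselves depend on the
basis chosen for this space, and sparsity is a natural way to make the choice;
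see \cite{frey2020} and \cite{liu2023} for rotation criteria. \cite{lw2025},
henceforth LW, estimate the sparsest basis, which need not be orthogonal, using
the minimax concave penalty (MCP) of \cite{zhang2010}. Their main result,
Theorem 2, says that the estimator finds the zero loadings and converges as fast
as an oracle that knows them. \cite{wl2025} state the same rate for an extension
to group sparsity.

The proof in LW is the only one we know. It comes with sixteen lemmas and uses
the Hanson--Wright inequality, the two-to-infinity perturbation theorem of
\cite{cape2019}, and a blockwise inversion of the Gram--Schmidt map. Our proof is
simpler in two respects. First, it works with projections in place of
eigenvectors. The sparse rate then follows by counting the entries of the error
matrix that meet the signal. Second, it works with the loading vectors directly.
After a Lagrange multiplier is subtracted, the loss for every column is a small
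perturbation of one and the same quadratic form. The Gram--Schmidt map is never
inverted, and the first column needs no separate treatment. The only outside
results used are the inequalities of Weyl, Davydov, Hoeffding and Bernstein.

Several ideas are borrowed. Like LW, we first bound the oracle estimator and then
show that it is a local minimizer. This plan is standard for concave penalties
\citep{fan2001,kim2008,fan2014}, and \cite{gu2014} prove an oracle property for
sparse principal components. Splitting the error of a spectral projection into a
linear term and a quadratic remainder is classical; see \cite{kl2016} and
\cite{xia2021}. Our bound for the oracle is a residual argument in the manner of
\cite{dk1970}.

Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimator.
Section \ref{sec:theory} states the results and lists the differences from the
printed theorem. Section \ref{sec:ex} shows that the corrections are needed, and
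Section \ref{sec:con} closes the paper. The complete proof, which does not use
Section \ref{sec:ex}, is in the Supplementary Material.

\section{Model}\label{sec:model}

We begin with notation. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$,
$\|\cdot\|_{\max}$ and $\|\cdot\|_{\min}$ are the spectral norm, the Frobenius
norm, the largest absolute entry and the smallest nonzero singular value. For a
vector, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms.
The space of vectors in $\mathbb R^p$ that vanish outside $\cV$ is
$\mathbb R^{\cV}$. Positive constants $c,C$ do not depend on $n$ or $p$, and
$a\asymp b$ means $c\le a/b\le C$. Limits are taken as $n,p\to\infty$.

The observations are
\[
\bx_t=\bA\bff_t+\bve_t\in\mathbb R^p,\qquad t=1,\dots,n,
\]
where the number $r$ of factors is fixed and known. The matrix
$\bA=(\ba_1,\dots,\ba_r)$, written $\bA^s$ in LW, is a sparsest basis of the
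loading space $\cM(\bA)$. Let $\cV_i$ be the support of $\ba_i$, and put
$m_i=|\cV_i|$, $m=\sum_im_i$ and $\cU=\bigcup_i\cV_i$. Let $\bP$ be the orthogonal
projection onto $\cM(\bA)$. The standardized loading matrix
$\bQ=(\bq_1,\dots,\bq_r)$ is defined by
\[
\bB_1=\bI,\qquad \bq_i=\ba_i/\|\bB_i\ba_i\|_2,\qquad \bs_i=\bB_i\bq_i,\qquad
\bB_{i+1}=\bB_i-\bs_i\bs_i^\top .
\]
Thus $\bB_i$ projects onto the orthogonal complement of
$\ba_1,\dots,\ba_{i-1}$. The minimal signal $b$ is the smallest absolute value of
a nonzero entry of $\bQ$.

\section{Estimation}\label{sec:est}

\subsection{The standard estimation method}

For a fixed integer $h_0\ge1$, let
\[
\hat\bSigma_x(h)=\frac1{n-h}\sum_{t=1}^{n-h}\bx_t\bx_{t+h}^\top,\qquad
\hat\bM=\sum_{h=1}^{h_0}\hat\bSigma_x(h)\hat\bSigma_x(h)^\top .
\]
Define $\bM$ in the same way from $\bSigma_x(h)=\E\,\hat\bSigma_x(h)$, and let
$\hat\bSigma_f(h)$ and $\bSigma_f(h)$ be the analogous matrices for $\bff_t$.
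Following \cite{lam2011}, $\bP$ is estimated by $\hat\bP=\hat\bS\hat\bS^\top$,
where $\hat\bS$ holds $r$ leading orthonormal eigenvectors of $\hat\bM$.

\subsection{Estimation with regularization}

Fix $\gamma\ge1$; LW take $\gamma=3$. The MCP is
$\pen(x)=\lambda|x|-x^2/(2\gamma)$ for $|x|\le\gamma\lambda$ and
$\pen(x)=\gamma\lambda^2/2$ otherwise. Starting from $\hat\bB_1=\bI$, step $i$ of
the LW procedure minimizes
\begin{equation}\label{eq:obj}
F_i(\bq)=\bq^\top\bH_i\bq+\sum_{j=1}^p\pen(q_j)
\quad\text{subject to }\|\hat\bB_i\bq\|_2=1,\qquad
\bH_i=\hat\bB_i(\bI-\hat\bP)\hat\bB_i .
\end{equation}
Given the solution $\hat\bq_i$, it sets $\tilde\bs_i=\hat\bB_i\hat\bq_i$ and
$\hat\bB_{i+1}=\hat\bB_i-\tilde\bs_i\tilde\bs_i^\top$, again an orthogonal
projection. LW write the loss as $\frac12\|\hat\bP-\bs\bs^\top\|_F^2$ with
$\bs=\hat\bB_i\bq$. Under the constraint this equals
$\bq^\top\bH_i\bq+(r-1)/2$, so the two problems are the same.

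The \emph{oracle estimator} follows the same recursion, but at step $i$ it drops
the penalty and restricts $\bq$ to $\mathbb R^{\cV_i}$. Neither problem
distinguishes $\bq$ from $-\bq$, so we choose signs with
$\hat\bq_i^\top\bq_i\ge0$.

\section{Theoretical properties}\label{sec:theory}

Our conditions are numbered as in LW. A prime marks one that is stated more
strictly here.
\begin{itemize}
\item[\bf(C1)] The $\alpha$-mixing coefficients of $\{\bff_t\}$ satisfy
$\sum_{t\ge1}\alpha(t)^{1-2/\nu}\le C$ for some $\nu>2$.
\item[\bf(C2)] $\E|f_{t,i}|^{2\nu}\le C$ for all $t$ and $i$.
\item[\bf(C3$'$)] The noise process is centered and independent of the factor process.
\item[\bf(C4)] $\|\bA\|_2^2\asymp\|\bA\|_{\min}^2\asymp m^{1-\delta}$ for some
$\delta\in[0,1]$, and $\|\bA\|_{\max}\le C$.
\item[\bf(C5$'$)] The $r$-th largest eigenvalue of $\bM$ is at least $c\,m^{2-2\delta}$.
\item[\bf(C6)] The vectors $\bve_t$ are independent, and their coordinates have
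sub-Gaussian norm at most $C$.
\item[\bf(C7$'$)] For some constant $\kappa>0$ and every $i$,
$\bv^\top(\bI-\bP)\bv\ge\kappa\|\bv\|_2^2$ whenever $\bv\in\mathbb R^{\cV_i}$ and
$\bv\perp\bq_i$.
\end{itemize}
The coordinates of $\bve_t$ may be arbitrarily dependent. Put
$\rho=m^{\delta-1}pn^{-1/2}$. The rate in LW is
\[
\tau=\begin{cases}
\max\big(m^{2\delta-2}p^2n^{-1/2},\,m^\delta\big)\sqrt{\log p/n}&\text{if }m=o(p),\\
p^\delta n^{-1/2}&\text{if }m\asymp p,
\end{cases}
\]
where they write the second case as $m=O(p)$. In the first case
$\tau=\max(\rho^2\sqrt{\log p},\,m^\delta\sqrt{\log p/n})$, and in the second
$\tau\asymp\rho$.

We need to control $\hat\bP$ only on $\cU$ and one more coordinate at a time. Let
$\bD_j$ be the coordinate projection onto $\mathbb R^{\cU\cup\{j\}}$, and define
the seminorm
\[
\|\bZ\|_{\cU}=\max_{1\le j\le p}\|\bD_j\bZ\bD_j\|_2\le\|\bZ\|_2 .
\]
For $\bu,\bv\in\mathbb R^{\cU}$, the definition gives
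\begin{equation}\label{eq:norm}
|\bu^\top\bZ\bv|\le\|\bZ\|_{\cU}\|\bu\|_2\|\bv\|_2,\qquad
\|\bZ\bv\|_\infty\le\|\bZ\|_{\cU}\|\bv\|_2 .
\end{equation}

\begin{theorem}\label{thm:proj}
Under the first six conditions, if $\tau\to0$, then
$\|\hat\bP-\bP\|_2=O_p(\rho)$ and $\|\hat\bP-\bP\|_{\cU}=O_p(\tau)$.
\end{theorem}

The first bound is Theorem 1 of LW. The second is all that the main theorem needs
to know about the data.

\begin{theorem}\label{thm:main}
Assume all seven conditions, and let $\tau\to0$, $\lambda/\tau\to\infty$ and
$(b-\gamma\lambda)/\tau\to\infty$. With probability tending to one, the oracle
estimator $\hat\bQ=(\hat\bq_1,\dots,\hat\bq_r)$ exists and is unique, and each
$\hat\bq_i$ is a strict local minimizer of the penalized problem \eqref{eq:obj}.
Moreover, if $\hat\cV_i$ denotes the support of $\hat\bq_i$,
\[
\|\hat\bQ-\bQ\|_2=O_p(\tau),\qquad
P(\hat\cV_i=\cV_i\text{ for }i=1,\dots,r)\to1 .
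\]
\end{theorem}

\begin{remark}\rm
Theorem \ref{thm:main} does not require the coherence condition (C8) of LW,
distinct eigenvalues of $\bM$, sub-Gaussian factors, $m_i\asymp m$, or
$m_1<\dots<m_r$. The proof shows that $\hat\bq_i$ minimizes $F_i$ over the feasible
points of a ball whose radius is of larger order than $\tau$.
\end{remark}

\begin{remark}\label{rem:diff}\rm
The statement departs from the printed Theorem 2 of LW in five places. Each
supplies something that the original proof relies on, and Section \ref{sec:ex}
shows that the theorem fails if any one is returned to its printed form.
\begin{enumerate}
\item LW define $\hat\bq_i$ by an $\arg\min$. Their proof concludes, as ours
does, that the oracle estimator is a local minimizer.

\item LW assume $b>\gamma\lambda$. Their Step 2 infers that nonzero loadings stay
above $\gamma\lambda$ after a perturbation of size $O_p(\tau)$. This is our
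condition on $b-\gamma\lambda$. It holds, for example, if $b\ge1.01\gamma\lambda$.

\item Their (C3) asks only for uncorrelated factors and noise, but their Lemma 2
writes sums of the two as linear forms in independent variables. We use (C3$'$)
only for $\bSigma_x(h)=\bA\bSigma_f(h)\bA^\top$ and for Lemma \ref{lem:cov}, whose
bounds are those of their Lemmas 2 and C.6. Any other dependence assumption that
gives these facts serves equally well.

\item Their (C5) asks for $r$ distinct nonzero eigenvalues. The lower bound
(C5$'$) is asserted in the proof of their Lemma C.7. It follows from (C4) and
$\mathrm{rank}(\bM)=r$ when the matrices $\bSigma_f(h)$ do not vary with $n$ and
$p$.

\item Condition (C7$'$) follows from their (C7) and an eigengap used in their
Step 1. Indeed, since $\bA$ is sparsest, $\cM(\bA)\cap\mathbb R^{\cV_i}$ is the
line through $\bq_i$. So the rows of $(\bs_1,\dots,\bs_{i-1})$ outside $\cV_i$
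have full column rank. Their (C7) bounds the least singular value of these rows
below by $c$, which gives $\|\bB_i\bv\|_2\ge c\|\bv\|_2$ on $\mathbb R^{\cV_i}$.
Their Step 1 applies an eigenvector bound, Lemma C.3, to the compression of $\bP$
to $\bB_i\mathbb R^{\cV_i}$, whose leading eigenpair is $(1,\bs_i)$. That bound
needs the other eigenvalues to be at most $1-g$ for a constant $g>0$. Then, for
$\bv$ as in (C7$'$),
\[
\bv^\top(\bI-\bP)\bv\ge g\min_a\|\bB_i(\bv-a\bq_i)\|_2^2\ge gc^2\|\bv\|_2^2 .
\]
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:ex}

One design covers the five points of Remark \ref{rem:diff}. Take $r=2$, $h_0=1$,
$\gamma=3$, $p=6k$ and $n=3k^8$, with $k\to\infty$. Divide the coordinates into
blocks $\cI_1,\cI_2,\cI_3$ of sizes $2k,k,3k$, and let $\be_1,\be_2,\be_3$ be their
indicator vectors scaled to unit length. Set
\[
\bA=\sqrt k\,(0.1\be_1+\be_2,\ \be_2+\theta\be_3),\qquad
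\bff_{3l-2}=\bff_{3l-1}=\bg_l,\qquad \bve_{3l-2}=\xi_l\be_3 ,
\]
and let all other $\bff_t$ and $\bve_t$ be zero. Unless stated otherwise,
$\bg_l\sim N(\bzero,\bI_2)$ and $\xi_l\sim N(0,1)$ are all independent,
$\theta=1/50$ and $\gamma\lambda=b/2$.

Here $m_1=3k$ and $m_2=4k$, while a combination involving both columns has at
least $5k$ nonzero entries, so $\bA$ is sparsest. The printed conditions of LW
hold with $\delta=0$ in every variant below. In particular, $\bM$ is a multiple
of $(\bA\bA^\top)^2$, whose two nonzero eigenvalues differ since
$\ba_1^\top\ba_2\ne0$. The part of $\bs_1$ outside $\cV_2$ has norm $101^{-1/2}$,
which is their (C7). The rows of $(\bs_1,\bs_2)$ have norm at most $k^{-1/2}$,
which is their (C8). We have $\tau\asymp k^{-4}$ and
$\bq_2=(\be_2+\theta\be_3)/\sqrt{\theta^2+1/101}$. For $\theta=1/50$,
condition (C7$'$) holds and $b=(202k)^{-1/2}$, the value of $\bq_1$ on $\cI_1$.

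With $\bbeta=k^{-1/2}(\sum_l\bg_l\bg_l^\top)^{-1}\sum_l\xi_l\bg_l$, we have exactly
\[
\sum_{t<n}\bx_t\bx_{t+1}^\top
=(\bA+\sqrt k\,\be_3\bbeta^\top)\Big(\sum_l\bg_l\bg_l^\top\Big)\bA^\top .
\]
So $\hat\bP$ projects onto $\cM(\bA+\sqrt k\,\be_3\bbeta^\top)$. This plane meets
$\mathbb R^{\cV_1}$ in a line, on which the loss is zero. The first oracle column
is therefore
\[
\hat\bq_1\propto0.1\be_1+(1-\omega)\be_2,\qquad \omega=\beta_1/(\theta+\beta_2),
\]
and $\|\hat\bq_1-\bq_1\|_2\asymp|\omega|$ for small $\omega$. By the central limit
theorem, $k^{9/2}\bbeta$ converges in law to $N(\bzero,\bI_2)$.

We use one observation. \emph{A local minimizer of $F_1$ with support $\cV_1$,
whose nonzero entries are at least $\gamma\lambda$ in absolute value, equals
$\pm\hat\bq_1$.} Such a point maximizes the penalty on $\mathbb R^{\cV_1}$, so it
locally minimizes the loss on the unit sphere of that space. Every local minimum
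of a quadratic form on a sphere is global.

\subsection{Study on (C3$'$), (C5$'$) and (C7$'$)}

Make one of the following changes.
\begin{itemize}
\item Take $\xi_l=\zeta g_{l1}$ with one independent symmetric sign $\zeta$. The
$\bve_t$ remain independent and have mean zero given all the factors, but (C3$'$)
fails. Now $|\omega|=50k^{-1/2}$.
\item Divide the factors by $k$, so that (C5$'$) fails. This multiplies $\bbeta$
by $k$, and $k^{7/2}\omega$ has a nondegenerate normal limit.
\item Take $\theta=1/k$, so that (C7$'$) fails. Then $b\asymp k^{-3/2}$, and again
$k^{7/2}\omega$ has a nondegenerate normal limit.
\end{itemize}
In each case $b/\tau\to\infty$, while $\omega\to0$ and $|\omega|/\tau\to\infty$ in
probability. By the observation, no local minimizer has both the support $\cV_1$
and error $O_p(\tau)$.

\subsection{Study on the global minimizer}

Every unit vector within $b/2$ of $\pm\bq_1$ has $F_1\ge3k\cdot\gamma\lambda^2/2$.
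The entries of $\ba_2/\|\ba_2\|_2$ on $\cI_3$ are below
$(7500k)^{-1/2}<\gamma\lambda/3$, and
$\pen(\gamma\lambda/3)=\frac59\cdot\gamma\lambda^2/2$. At this vector, therefore,
$F_1\le\frac83k\cdot\gamma\lambda^2/2+o_p(1)$. Since $k\lambda^2$ is constant,
every global minimizer is farther than $b/2$ from $\pm\bq_1$ with probability
tending to one. Yet all hypotheses of Theorem \ref{thm:main} hold.

\subsection{Study on $b-\gamma\lambda$}

Take $\gamma\lambda=b-k^{-6}$. The entries of $\hat\bq_1$ on $\cI_1$ equal
$b\{1+\frac{100}{101}\omega+O(\omega^2)\}$, so they fall below $\gamma\lambda$ with
probability tending to $1/2$. On this event, suppose that $\bq$ is a local
minimizer with support $\cV_1$ and $\|\bq-\bq_1\|_2\le1/k$. Its entries are
positive on $\cI_1$ and exceed $\gamma\lambda$ on $\cI_2$. For some multiplier
$\eta$,
\[
\eta q_j+\pen'(q_j)=2(\hat\bP\bq)_j,\qquad j\in\cV_1 .
\]
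Since $\|\hat\bP\bq-\bq\|_2=O_p(1/k)$, taking $j\in\cI_2$ gives $\eta=2+o_p(1)$.
As $\pen'$ is $\frac13$-Lipschitz on $(0,\infty)$, the left side is strictly
increasing in $q_j$. The right side is constant on each block. Hence
$\bq=\be_1\sin\phi+\be_2\cos\phi$ with $\tan\phi\to0.1$. By the observation, its
entries on $\cI_1$ are below $\gamma\lambda$.

Near this $\phi$, the penalty along the circle is
$\lambda\sqrt{2k}\sin\phi-\frac16\sin^2\phi$ plus a constant. Its second
derivative is at most $-\frac13\cos2\phi<-0.3$. The loss is
$(z_1\sin\phi+z_2\cos\phi)^2$, where $(z_1,z_2,z_3)$ is the unit normal to the
estimated plane in the basis $\be_1,\be_2,\be_3$. Its limit is proportional to
$(0.2,-0.02,1)$, so the loss has second derivative at most $0.08+o_p(1)$. The sum
is negative, a contradiction. Thus the conclusion of the theorem fails with
probability at least $1/2-o(1)$, although $b>\gamma\lambda$.

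\section{Conclusion}\label{sec:con}

The oracle property of the LW estimator rests on two facts: (1) $\hat\bP$ is
within $O_p(\tau)$ of $\bP$ on the coordinates that matter; (2) the population
loss is $\bq^\top(\bI-\bP)\bq$ at every step. Like the original proof, ours
concerns a local minimizer and does not show that a particular algorithm finds it.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section \ref{app:thm} proves the theorems, Section \ref{app:lem} proves the one
lemma, and Section \ref{app:known} states the textbook inequalities used.

\appendix
\section{Proof of Theorems}\label{app:thm}

Throughout this section, assertions about random objects hold on events whose
probability tends to one.

\subsection{Proof of Theorem \ref{thm:proj}}

\begin{proof}
Let $\bW=m^{\delta-1}(\bSigma_x(1),\dots,\bSigma_x(h_0))$, let $\hat\bW$ be its
sample version, and put $\bE=\hat\bW-\bW$. By (C3$'$) and (C6),
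$\bSigma_x(h)=\bA\bSigma_f(h)\bA^\top$. Hence $(\bI-\bP)\bW=\bzero$, the matrix
$\bW$ has at most $h_0m$ nonzero columns, and $\|\bW\|_2=O(1)$ by (C2) and (C4).

Lemma \ref{lem:cov} gives $\|\bE\|_2=O_p(\rho)$, and $\rho\to0$ because
$\tau\to0$. By (C5$'$) and Weyl's inequality, the $r$ leading eigenvalues of
$\hat\bW\hat\bW^\top=m^{2\delta-2}\hat\bM$ are bounded away from zero. Collect
them in a diagonal matrix $\bLambda$ and put $\bN=\hat\bS\bLambda^{-1}\hat\bS^\top$.
Then $\|\bN\|_2=O_p(1)$ and $\hat\bP=\hat\bW\hat\bW^\top\bN$, so
\begin{equation}\label{eq:R}
\bR:=(\bI-\bP)\hat\bP=(\bI-\bP)(\bE\bW^\top+\bE\bE^\top)\bN .
\end{equation}
In particular $\|\bR\|_2=O_p(\rho)$. Since
$\|\hat\bP-\bP\|_F^2=2r-2\,\mathrm{tr}(\bP\hat\bP)=2\|\bR\|_F^2\le2r\|\bR\|_2^2$,
the first bound follows. So does the second when $m\asymp p$.

Now let $m=o(p)$, in which case $\tau\to0$ forces $\log p=o(n)$. The product
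$\bD_j\bE\bW^\top$ involves at most $m+1$ rows and $h_0m$ columns of $\bE$. By
Lemma \ref{lem:cov},
\[
\max_j\|\bD_j\bE\bW^\top\|_2\le\sqrt{h_0m(m+1)}\,\|\bE\|_{\max}\|\bW\|_2
=O_p\big(m^\delta\sqrt{\log p/n}\big).
\]
Each $\bD_j$ commutes with $\bP$, so \eqref{eq:R} gives
$\|\bR\|_{\cU}=O_p(m^\delta\sqrt{\log p/n}+\rho^2)=O_p(\tau)$. Finally, expanding
the square verifies the identity
\[
\hat\bP-\bP=\bR+\bR^\top-(\hat\bP-\bP)^2 .
\]
Hence $\|\hat\bP-\bP\|_{\cU}\le2\|\bR\|_{\cU}+O_p(\rho^2)=O_p(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We use induction on $i$, with the hypothesis
$\|\hat\bB_i-\bB_i\|_2=O_p(\tau)$. It is trivial for $i=1$. Note that
$\|\bq_i\|_2\le\|\bA\|_2/\|\bA\|_{\min}=O(1)$, because $\bB_i\ba_i$ is a
combination of the columns of $\bA$ in which $\ba_i$ has coefficient one. Thus
$\|\hat\bB_i\bq_i\|_2=1+O_p(\tau)$. Also, $\bB_i(\bI-\bP)\bB_i=\bI-\bP$, and
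$\bB_i$ commutes with every $\bD_j$. So Theorem \ref{thm:proj} gives
\[
\|\bH_i-(\bI-\bP)\|_{\cU}\le2\|\hat\bB_i-\bB_i\|_2+\|\hat\bP-\bP\|_{\cU}=O_p(\tau).
\]

{\bf Step 1: the rate.} The oracle problem minimizes $\bs^\top(\bI-\hat\bP)\bs$
over the unit sphere of the nonzero space $\hat\bB_i\mathbb R^{\cV_i}$. It
therefore has a solution $\hat\bq_i$, with value $\mu\in[0,1]$. Since
$(\bI-\bP)\bq_i=\bzero$,
\[
\mu\le\bq_i^\top\bH_i\bq_i/\|\hat\bB_i\bq_i\|_2^2=O_p(\tau).
\]
Define the Lagrangian matrix $\bG=\bH_i-\mu\hat\bB_i$. Then $\|\bG\|_2\le1$ and
\[
\Delta:=\|\bG-(\bI-\bP)\|_{\cU}=O_p(\tau).
\]
By the definition of $\mu$, the form $\bv^\top\bG\bv$ is nonnegative on
$\mathbb R^{\cV_i}$ and vanishes at $\hat\bq_i$. Hence its zeros there form a
subspace, and $\bv^\top\bG\hat\bq_i=0$ for all $\bv\in\mathbb R^{\cV_i}$. By
(C7$'$) and $\Delta<\kappa$, this subspace contains no nonzero vector orthogonal
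to $\bq_i$. It is thus the line through $\hat\bq_i$, which proves uniqueness.

Write $\hat\bq_i=a\bq_i+\bv$ with $a\ge0$ and $\bv\perp\bq_i$. By (C7$'$) and
\eqref{eq:norm},
\[
\kappa\|\bv\|_2^2\le\bv^\top(\bI-\bP)\bv=\bv^\top(\bI-\bP-\bG)\hat\bq_i
\le\Delta\|\bv\|_2\,(a\|\bq_i\|_2+\|\bv\|_2).
\]
So $\|\bv\|_2=a\,O_p(\tau)$, and the constraint gives
$1=\|\hat\bB_i\hat\bq_i\|_2=a\{1+O_p(\tau)\}$. It follows that
$\|\hat\bq_i-\bq_i\|_2=O_p(\tau)$. Then $\|\tilde\bs_i-\bs_i\|_2=O_p(\tau)$, which
gives the induction hypothesis for $i+1$.

{\bf Step 2: support and local minimality.} By \eqref{eq:norm} and Step 1,
\[
\|\bG\hat\bq_i\|_\infty\le\|(\bI-\bP)(\hat\bq_i-\bq_i)\|_2+\Delta\|\hat\bq_i\|_2
=O_p(\tau).
\]
Let $d=\min\{\lambda/8,(b-\gamma\lambda)/2\}$. Since $d/\tau\to\infty$, both
$\|\hat\bq_i-\bq_i\|_2$ and $\|\bG\hat\bq_i\|_\infty$ are less than $d$.

Take a feasible $\bq$ with $\|\bq-\hat\bq_i\|_2\le d$, and write $\bq=\bu+\bw$,
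where $\bu$ is supported on $\cV_i$ and $\bw$ on its complement. On $\cV_i$, the
entries of $\bq$ and $\hat\bq_i$ exceed $b-2d\ge\gamma\lambda$ in absolute value.
So $\hat\cV_i=\cV_i$, and the two penalties agree on $\cV_i$. Off $\cV_i$ we have
$|w_j|\le d\le\gamma\lambda$, so $\pen(w_j)\ge\lambda|w_j|/2$. Feasibility gives
$\bq^\top\bH_i\bq-\mu=\bq^\top\bG\bq$. Therefore
\[
F_i(\bq)-F_i(\hat\bq_i)\ge\bu^\top\bG\bu+\bw^\top\bG(2\bu+\bw)+\frac\lambda2\|\bw\|_1 .
\]
Here $\bu^\top\bG\bu\ge0$, and
\[
\|\bG(2\bu+\bw)\|_\infty\le2\|\bG\hat\bq_i\|_\infty+\|2(\bu-\hat\bq_i)+\bw\|_2
<4d\le\lambda/2 .
\]
Hence $F_i(\bq)\ge F_i(\hat\bq_i)$. Equality requires $\bw=\bzero$ and
$\bu^\top\bG\bu=0$, that is, $\bq=\pm\hat\bq_i$. So $\hat\bq_i$ is a strict local
minimizer. Since $r$ is fixed, the conclusions hold for all columns at once.
\end{proof}

\section{Proof of the Lemma}\label{app:lem}

\begin{lemma}\label{lem:cov}
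Assume (C1), (C2), (C3$'$), (C4) and (C6), and fix $h\ge1$. Then
$\|\hat\bSigma_x(h)-\bSigma_x(h)\|_F=O_p(pn^{-1/2})$. If $\log p\le n$, then also
$\|\hat\bSigma_x(h)-\bSigma_x(h)\|_{\max}=O_p(\sqrt{\log p/n})$.
\end{lemma}

\begin{proof}
The $(j,l)$ entry of the difference is $T_1+T_2+T_3+T_4$, where $T_1$ is the
$(j,l)$ entry of $\bA\{\hat\bSigma_f(h)-\bSigma_f(h)\}\bA^\top$, and $T_2,T_3,T_4$
are the averages over $t\le n-h$ of
\[
(\bA\bff_t)_j\,\varepsilon_{t+h,l},\qquad
\varepsilon_{t,j}\,(\bA\bff_{t+h})_l,\qquad
\varepsilon_{t,j}\,\varepsilon_{t+h,l}.
\]

By (C2), the products $f_{t,i}f_{t+h,i'}$ are bounded in $L^\nu$. By Davydov's
inequality, two of them at lag $s>h$ have covariance at most
$C\alpha(s-h)^{1-2/\nu}$ in absolute value. So (C1) and $\|\bA\|_{\max}\le C$ give
\[
\E\max_{j,l}T_1^2\le C\,\E\|\hat\bSigma_f(h)-\bSigma_f(h)\|_F^2\le C/n .
\]
Each of $T_2,T_3,T_4$ is an average of centered, uncorrelated terms with bounded
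variance, so its second moment is at most $C/n$. Summing over $j$ and $l$ proves
the first bound.

For the second, let $Y=1+n^{-1}\sum_t\|\bff_t\|_2^2=O_p(1)$. Given the factors,
Hoeffding's inequality bounds the probability of $|T_2|>x\sqrt Y$ by
$2e^{-cnx^2}$, and likewise for $T_3$. Split the sum in $T_4$ according to the
parity of $\lfloor t/h\rfloor$. Within each part the pairs $\{t,t+h\}$ are
disjoint, so the terms are independent. Bernstein's inequality gives
$P(|T_4|>x)\le4e^{-cn\min(x^2,x)}$. With $x=K\sqrt{\log p/n}$ and $K\ge1$, each of
these three probabilities is at most $4p^{-cK}$. Choose $K$ with $cK>2$ and take a
union bound over the $p^2$ entries.
\end{proof}

\section{Existing Definitions and Results}\label{app:known}

The sub-Gaussian norm of $X$ is $\inf\{s>0:\E\exp(X^2/s^2)\le2\}$.

\paragraph{Result 1 (Weyl).} Corresponding ordered singular values of $\bZ$ and
$\bZ+\bE$ differ by at most $\|\bE\|_2$.

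\paragraph{Result 2 (Davydov).} If $\sigma(X)$ and $\sigma(Y)$ have mixing
coefficient $\alpha$ and $\nu>2$, then
$|\mathrm{Cov}(X,Y)|\le8\alpha^{1-2/\nu}(\E|X|^\nu\,\E|Y|^\nu)^{1/\nu}$
\citep[Proposition 2.5]{fanyao2003}.

\paragraph{Result 3 (Hoeffding and Bernstein).} Let $X_1,\dots,X_N$ be independent
and centered. If their sub-Gaussian norms are at most $C$, then
$P(|\sum_ta_tX_t|>x)\le2\exp(-cx^2/\sum_ta_t^2)$. If instead each $X_t$ is a
product of two variables with sub-Gaussian norms at most $C$, then
$P(|\sum_tX_t|>x)\le2\exp\{-c\min(x^2/N,x)\}$. Here $c$ depends only on $C$
\citep[Theorem 2.6.3, Lemma 2.7.7 and Theorem 2.8.1]{versh2018}.

\end{document}
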